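# How Much Correlated Randomness Does Private Two-Terminal Hypothesis Testing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narayanan, Mishra and Prabhakaran found the optimal correctness and privacy exponents of two-terminal hypothesis testing for users with unlimited oblivious transfer (OT) correlations. For hypotheses of full support, we determine the exponent region when the users have no correlated randomness, and when they have o(n) bits of it, where n is the sample size. A bounded number of OTs attains the second region, and O(n) OTs attain the unrestricted one. Away from the boundaries of these regions, every achievable pair of exponents therefore costs 0, Θ(1) or Θ(n) OTs, and single-letter conditions tell which. We also characterize the region without correlated randomness for arbitrary supports.

## I. Introduction

Hypothesis testing from data held at two terminals has mostly been studied under limits on communication [2]–[5]. Narayanan, Mishra and Prabhakaran [1] replaced these limits by a privacy requirement: a user who is told the true hypothesis should learn almost nothing further about the other user's sample. They showed that this can be impossible without correlated randomness. Their main theorem gives the region of correctness and privacy exponents when OT correlations are unlimited. Since correlated randomness must be supplied in advance, we ask what can be done with less of it.

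We begin with a binary example in which Alice can find the hypothesis unaided. Without correlated randomness, both exponents can be positive exactly when the squared correlation coefficient of the observations is below 1/3. A single OT removes this threshold.

Our main theorem gives the exact exponent regions with no correlated randomness and with a sublinear amount of it. The converses allow arbitrary correlations, unlimited communication and any number of rounds. Exponents outside the second region need Ω(n) bits of correlation, which is the right order. The single-letter conditions assume full support, as is usual in zero-rate testing [5], [6]. We do not determine the constants in the Θ(1) and Θ(n) costs.

The closest work is [1], whose method-of-types converse is the starting point of our Lemma 7. Andoni et al. [7] ask for secure evaluation of some accurate test. Kurri et al. [8] study the role of a shared key in hiding a distribution from a server. Neither treats the regions considered here. Our results without correlation build on the decomposition of Kushilevitz [9] and Beaver [10], and Lemma 8 adapts the frontier argument for statistical security [11], [12]. Minimum divergences over couplings, and the blowing-up argument of Lemma 9, come from zero-rate testing [3]–[6]. There the transcript is short by assumption, whereas here we must deduce from privacy that it is uninformative (Lemma 10). Lower bounds on the OT cost of a specified function appear in [13], [14], and Lemma 11 is a rectangle bound in the spirit of [13]. In our problem no function is specified.

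## II. Notation

Alphabets are finite, logarithms are binary, and $\|\cdot\|$ is total variation distance. We write $x,y$ for sequences and $\mathcal T(p)$ for a type class. The *density* of a subset is its relative size. For hypotheses $P^0\ne P^1$ on $\mathcal X\times\mathcal Y$, put

$$d_\theta(Q)=D(Q\|P^\theta),\quad d^A_\theta(Q)=D(Q_{Y|X}\|P^\theta_{Y|X}|Q_X),\quad d^B_\theta(Q)=D(Q_{X|Y}\|P^\theta_{X|Y}|Q_Y).$$

These functions are continuous on the compact set $\{Q\ll P^\theta\}$, and we set them to $\infty$ outside it. Their values at the joint type of $(x,y)$ are written $d_\theta(x,y)$, and so on.

Let $L=(n+1)^{|\mathcal X||\mathcal Y|}$. There are at most $L$ joint types of length $n$. Under $\theta$, a joint type class has probability between $L^{-1}2^{-nd_\theta}$ and $2^{-nd_\theta}$. The same bounds, with $d_\theta^A$ or $d_\theta^B$, hold for conditional type classes [15, Ch. 2].

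## III. Problem Statement

Alice observes $X^n$ and Bob observes $Y^n$, drawn i.i.d. from $P^\theta$. They also hold $W_A$ and $W_B$, where $(W_A,W_B)$ is independent of the samples. If each of $W_A,W_B$ takes at most $2^\ell$ values, we say that they use *$\ell$ bits of correlation*. An OT correlation is $W_A=(R_0,R_1)$, $W_B=(C,R_C)$ with $R_0,R_1,C$ independent fair bits. Thus $k$ OTs use $2k$ bits.

The users are honest but curious. They run a finite interactive protocol and each outputs a decision. Private coins are free, and hence so is common randomness. Alice's view $V_A$ consists of her sample, her randomness and the transcript.

**Definition 1** ([1]). A protocol is *$(n,\delta,\mu)$-private* if the following hold for $\theta=0,1$, and also with the users exchanged.

- *Correctness.* Alice errs with probability at most $\delta$.
- *Privacy.* Conditioned on any possible $X^n=x$ and any value of Alice's randomness,
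$$\Pr\big(\|\mathsf p(Y^n|x,\theta)-\mathsf p(Y^n|V_A,\theta)\|\ge\mu\big)\le\mu .$$

**Definition 2.** A pair $(\alpha,\beta)$ is *achievable* if, along an infinite set of $n$, there are $(n,\delta_n,\mu_n)$-private protocols with $\delta_n\le2^{-n\alpha+o(n)}$ and $\mu_n\le2^{-n\beta+o(n)}$. The regions

$$\mathcal R_0\subseteq\mathcal R_{\rm bd}\subseteq\mathcal R_{\rm sub}\subseteq\mathcal R$$

are the closures of the sets of pairs achievable with, respectively, no correlation, a bounded number of OTs, $o(n)$ bits of any correlation, and unrestricted correlation.

All exponents below are positive. The protocols we construct work for every large $n$.

## IV. Results

**Example 1.** Let $\mathcal X=\mathcal Y=\{-1,1\}$ and

$$P^\theta(a,b)=\tfrac14\big(1+(-1)^\theta sa+cab\big),\qquad s,c>0,\quad s+c<1.$$

Bob's marginal is uniform under both hypotheses, while Alice's has mean $(-1)^\theta s$. The squared correlation coefficient is $r=c^2/(1-s^2)$.

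**Theorem 2.** *In Example 1, $\mathcal R_0$ contains a pair of positive exponents if and only if $r<1/3$. With one OT, such a pair is achievable for every $r$.*

We next recall the main theorem of [1]. Say that $Q$ *forces Alice to $\theta$* at $(\alpha,\beta)$ if

$$D(Q_X\|P^\theta_X)<\alpha\quad\text{and}\quad\big[\,d_\theta(Q)<\alpha\ \text{ or }\ d^A_\theta(Q)<\beta\,\big],$$

and define forcing for Bob symmetrically. In particular, $d_\theta(Q)<\alpha$ forces both users to $\theta$.

**Theorem 3** ([1]). *$(\alpha,\beta)\in\mathcal R$ if and only if no $Q$ forces the same user to both decisions.*

This restates conditions (i)–(v) of [1], with (iv) and (v) applying to either value of $\theta$, as in the proof there. The inequalities are strict because $\mathcal R$ is closed. Our arguments recover this form of the theorem in passing.

Now suppose that $P^0$ and $P^1$ have full support. A *point* is a pair $(p,q)$ of distributions on $\mathcal X$ and $\mathcal Y$. Let $E_\theta(p,q)$, $E^A_\theta(p,q)$ and $E^B_\theta(p,q)$ be the minima of $d_\theta$, $d^A_\theta$ and $d^B_\theta$ over couplings of $p$ and $q$. These minima are continuous, since a coupling of $(p,q)$ lies within $\|p-p'\|+\|q-q'\|$ of a coupling of $(p',q')$. Define the *balls*

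$$\Phi_\theta(p)=\{q:E^A_\theta(p,q)<\beta\},\qquad\Psi_\theta(q)=\{p:E^B_\theta(p,q)<\beta\}.$$

Informally, $\Phi_\theta(p)$ is a set of types of Bob that Alice, holding type $p$, must not be able to tell apart.

**Definition 3.** Let $S$ and $T$ be nonempty finite sets of distributions on $\mathcal X$ and $\mathcal Y$. The pair $(S,T)$ is *locked* if both of the following hold.

- The balls $\Psi_\theta(q)$, for $q\in T$ and $\theta\in\{0,1\}$, cover $S$. The graph joining two elements of $S$ that share such a ball is connected.
- The same is true of $T$ and the balls $\Phi_\theta(p)$, $p\in S$.

The pair is *undecided* if there are $w_0,w_1\in S\times T$, agreeing in at least one coordinate, with $E_\theta(w_\theta)<\alpha$ for $\theta=0,1$.

**Definition 4.** In what follows, $i,j\in\{0,1\}$ may be equal. A point $(p,q)$ is

- *guarded* if $q\in\Phi_i(p)$ and $p\in\Psi_j(q)$ for some $i,j$;
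- *sealed* if there is a guarded point $(p,q^*)$ with $q\in\Phi_i(p)$, $q^*\in\Phi_j(p)$ and $\Phi_i(p)\cap\Phi_j(p)\neq\emptyset$ for some $i,j$, or if this holds with the users exchanged;
- *ambiguous* if one coupling of $(p,q)$ forces a user to $0$ and a possibly different coupling forces the same user to $1$.

Our main result is the following.

**Theorem 4.** *Let $P^0,P^1$ have full support, and let $(\alpha,\beta)\in\mathcal R$.*

*(i) $(\alpha,\beta)\in\mathcal R_0$ if and only if no locked pair is undecided.*

*(ii) $(\alpha,\beta)\in\mathcal R_{\rm bd}$ if and only if $(\alpha,\beta)\in\mathcal R_{\rm sub}$, and this holds if and only if no sealed point is ambiguous. If some sealed point is ambiguous, every sequence of protocols achieving $(\alpha,\beta)$ uses $\Omega(n)$ bits of correlation.*

*(iii) Every pair with $\alpha'<\alpha$ and $\beta'<\beta$ is achievable with $4|\mathcal X||\mathcal Y|n+O(1)$ OTs. This part holds for arbitrary supports.*

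The conditions have the following meaning. On a locked pair, neither user can be the first to say anything informative. A few OTs break this deadlock, because they let the users compare their approximate marginal types in secret. Such a comparison cannot settle an ambiguous point, where the decision depends on the joint type. If that point is not sealed, one user can afford to disclose the whole sample. If it is sealed, a linear amount of correlation is unavoidable.

Rounding an undecided locked pair to a fine enough grid gives an undecided locked pair at $(\alpha+\epsilon,\beta+\epsilon)$, by uniform continuity. Criterion (i) can thus be evaluated to any accuracy by a finite search.

For arbitrary supports we have a multi-letter version of (i). The *row graph* of a rectangle $\mathcal A\times\mathcal B\subseteq\mathcal X^m\times\mathcal Y^m$ joins $x,x'\in\mathcal A$ if $d^B_\theta(x,y)<\beta$ and $d^B_\theta(x',y)<\beta$ for some $\theta$ and some $y\in\mathcal B$. The *column graph* is defined symmetrically. The rectangle is *locked* if both graphs are connected. It is *undecided* if one row or column contains cells $z_0,z_1$, possibly equal, with $d_\theta(z_\theta)<\alpha$ for $\theta=0,1$.

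**Theorem 5.** *For arbitrary $P^0,P^1$, we have $(\alpha,\beta)\in\mathcal R_0$ if and only if no locked rectangle, of any length $m$, is undecided.*

Theorem 4 simplifies in two cases.

**Corollary 6.** *Let $P^0,P^1$ have full support.*

*(a) For $\alpha\le\beta$, we have $(\alpha,\beta)\in\mathcal R_{\rm bd}$ if and only if no point is ambiguous.*

*(b) If the hypotheses differ in at least one marginal, one OT suffices for some pair of positive exponents. Otherwise every pair in the interior of $\mathcal R$ costs $\Theta(n)$ OTs.*

## V. Proofs

We first derive the corollary and the example from Theorem 4, and then prove the converse and achievability. Lemmas 7–11 are proved in the appendices.

We use the standard protocol for secure circuit evaluation [16, Sec. 7.3], with OTs obtained from OT correlations [17]. Wires are XOR-shared, and each AND gate uses two OTs, one for each cross term. Each user receives a separate output without error. The law of each user's view depends on the other's input only through that output.

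### A. Proofs of Corollary 6 and Theorem 2

*Proof of Corollary 6.* (a) If no point is ambiguous, then $(\alpha,\beta)\in\mathcal R$ by Theorem 3, and Theorem 4(ii) applies. Conversely, let $(p,q)$ be ambiguous, say for Alice. Since $d_0^A\le d_0$ and $\alpha\le\beta$, we have $q\in\Phi_0(p)$. Let $q^*$ be the output of the channel $P^0_{Y|X}$ on input $p$. Then $E^A_0(p,q^*)=0$ and $E^B_0(p,q^*)\le D(p\|P^0_X)<\beta$. So $(p,q^*)$ is guarded and $(p,q)$ is sealed.

(b) If both marginals agree, the point they form is guarded and ambiguous for all $\alpha,\beta>0$, and Theorem 4(ii)–(iii) applies. If both differ, each user tests alone.

Suppose that only Alice's marginals differ. Choose $\epsilon>0$ and a test $h(x)$ that equals $\theta$ whenever her type $p$ has $D(p\|P_X^\theta)<2\epsilon$. She outputs $h(x)$. Through one OT, Bob receives $h(x)$ if his type $q$ has $D(q\|P^0_Y)<\epsilon$, and receives $0$ otherwise. He outputs the received bit. In the first case, $d^B_\theta(x,y)<\epsilon$ implies $d_\theta(x,y)<2\epsilon$, and so $h(x)=\theta$. By Lemma 12 below, the protocol achieves $(\epsilon,\epsilon)$. ∎

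*Proof of Theorem 2.* Corollary 6(b) gives the claim about one OT, and shows that all small pairs lie in $\mathcal R$.

Identify a distribution on $\{-1,1\}$ with its mean. With $c'=c/(1-s^2)<1$, the channels $P^\theta_{X|Y}$ and $P^\theta_{Y|X}$ act on means by

$$f_\theta(q)=(-1)^\theta s+cq,\qquad g_\theta(p)=c'\big(p-(-1)^\theta s\big).$$

These are contractions of $[-1,1]$ into itself, and $cc'=r$. The equations $\bar p=f_0(\bar q)$ and $\bar q=g_1(\bar p)$ therefore have their solution in $[-1,1]^2$, namely

$$\bar p=\frac{s(1+r)}{1-r},\qquad\bar q=\frac{2c's}{1-r}.$$

Note that $c\bar q\ge s$ exactly when $r\ge1/3$.

Suppose $r\ge1/3$, and fix $\alpha,\beta>0$. The intervals $I=[-\bar p,\bar p]$ and $J=[-\bar q,\bar q]$ satisfy

$$I=f_0(J)\cup f_1(J),\qquad J=g_0(I)\cup g_1(I).$$

By uniform continuity, there is $h>0$ such that every $\Psi_\theta(q)$ contains all means within $h$ of $f_\theta(q)$, and every $\Phi_\theta(p)$ contains all means within $h$ of $g_\theta(p)$. Take grids $S\subset I$ and $T\subset J$ that include the endpoints, have gaps at most $h/2$, and satisfy $\pm s\in S$ and $0\in T$. Each $p\in S$ is within $h/2$ of some $f_\theta(q)$ with $q\in T$, so it shares a ball with its neighbours in $S$. The same holds for $T$, so the pair is locked. It is undecided because $E_0(s,0)=E_1(-s,0)=0$.

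Suppose $r<1/3$, and let $(S,T)$ be locked. By data processing and Pinsker's inequality, each ball lies within $\epsilon=\sqrt{2\beta}$ of its centre $f_\theta(q)$ or $g_\theta(p)$. Let $p_*=\max_S|p|$ and $q_*=\max_T|q|$. The covering conditions give

$$p_*\le s+cq_*+\epsilon,\qquad q_*\le c'(p_*+s)+\epsilon,$$

and hence $q_*\le\bar q+2\epsilon/(1-r)$. For small $\beta$, independently of $(S,T)$, it follows that $cq_*+\epsilon<s$. Each ball $\Psi_\theta(q)$ with $q\in T$ then contains only means of sign $(-1)^\theta$. By connectivity, all of $S$ has one sign. If $\sqrt{2\alpha}<s$, the inequality $E_\theta(p,q)<\alpha$ requires $p$ to have sign $(-1)^\theta$. So the pair is not undecided, and Theorem 4(i) applies. ∎

### B. Proofs of Theorems 4 and 5 (Converse)

*Overview.* We turn a test for $n$ samples into a protocol on shorter inputs with worst-case guarantees. Its errors remain exponentially small in $n$, so we can afford union bounds over all inputs. We then show that privacy makes the transcript nearly independent of the inputs, while correctness makes it depend on them.

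Each obstruction in Theorems 3–5 is a finite system of strict inequalities. It therefore persists at some $(\alpha',\beta')$ with $\alpha'<\alpha$ and $\beta'<\beta$, and at all pairs larger than $(\alpha',\beta')$. Hence it suffices to rule out achievability, as closures cause no difficulty. We fix such an $(\alpha',\beta')$ in each proof.

**Lemma 7.** *Suppose $(\pi_n)$ achieves $(\alpha,\beta)$, and let $\alpha'<\alpha$, $\beta'<\beta$. There are $\epsilon,\gamma>0$ with the following property. For all large $n$ in the sequence and every $m\le\gamma n$, some protocol on $\mathcal X^m\times\mathcal Y^m$ uses the same correlation as $\pi_n$ and satisfies, with $\eta=2^{-\epsilon n}$:*

*(a) If $d^A_\theta(x,y)<\beta'$ and $d^A_\theta(x,y')<\beta'$, Alice's views on these two inputs are within distance $\eta$. The symmetric statement holds for Bob.*

*(b) If the type of the input forces a user to $\theta$ at $(\alpha',\beta')$, that user outputs $\theta$ with probability at least $1-\eta$.*

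The converse of Theorem 3 follows by applying (b) to a nearby rational $Q$ with the same support.

From now on, $\tau_z$ denotes the law of the transcript on input $z$. Lemmas 8, 10 and 11 concern a protocol on a rectangle $\mathcal A\times\mathcal B$ whose sides have at most $N$ elements.

**Lemma 8.** *Suppose the protocol uses no correlation. Join $x,x'\in\mathcal A$ if $\|\tau_{x,y}-\tau_{x',y}\|\le\eta$ for some $y\in\mathcal B$, and define a graph on $\mathcal B$ symmetrically. If both graphs are connected, then $\|\tau_z-\tau_{z'}\|\le10N^4\sqrt\eta$ for all $z,z'$.*

*Converse of Theorem 5.* Take an undecided locked rectangle, with $z_0,z_1$ in one row, say. Apply Lemma 7 with $m$ fixed. By (a) and Lemma 8, $\|\tau_{z_0}-\tau_{z_1}\|\to0$. Without correlation, the law of Alice's output given $x$ and the transcript does not depend on $y$. Her output laws on $z_0$ and $z_1$ are thus within $o(1)$, contradicting (b). ∎

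*Converse of Theorem 4(i).* Let $(S,T)$ be locked and undecided. By continuity, we may take its elements to be rational. For each inequality $E^A_\theta<\beta$, $E^B_\theta<\beta$ or $E_\theta<\alpha$ that holds on $S\times T$, fix a rational coupling witnessing it. Let $m$ be a common denominator, so large that changing two coordinates of a sequence preserves all these inequalities. Put

$$\mathcal A=\bigcup_{p\in S}\mathcal T(p),\qquad\mathcal B=\bigcup_{q\in T}\mathcal T(q).$$

Every $p\in S$ lies in some $\Psi_\theta(q)$ with $q\in T$. Each $x\in\mathcal T(p)$ therefore has a partner $y\in\mathcal B$ with the witnessing joint type. This $y$ joins $x$ to every sequence obtained from $x$ by a transposition. Hence $\mathcal T(p)$ is connected in the row graph.

If $p,p'\in\Psi_\theta(q)$, any $y\in\mathcal T(q)$ joins an element of $\mathcal T(p)$ to an element of $\mathcal T(p')$. So the row graph is connected, and likewise the column graph. The witnesses for $w_0,w_1$ can be realized in a common row or column. The rectangle is locked and undecided, and Theorem 5 applies. ∎

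For part (ii), call a subset of $\mathcal A\times\mathcal B$ *$\rho$-mixing* if it meets every subrectangle whose sides both have density at least $\rho$.

**Lemma 9.** *Let $Q$ be a rational coupling of $(p,q)$, and let $\mathcal U$ be a neighbourhood of $Q$. There is $\lambda>0$ such that, for all large $m$ for which $Q$ is a type, the pairs with joint type in $\mathcal U$ form a $2^{-\lambda m}$-mixing subset of $\mathcal T(p)\times\mathcal T(q)$.*

In the next two lemmas, $W_A$ and $W_B$ take at most $K$ values each. The inputs $Z,Z'$ are independent draws from any distribution on $\mathcal A\times\mathcal B$ with uniform marginals.

**Lemma 10.** *Let $\Gamma_A,\Gamma_B$ be $\rho$-mixing. Suppose Alice's views are within $\eta$ on any two cells of $\Gamma_A$ in one row, and Bob's views are within $\eta$ on any two cells of $\Gamma_B$ in one column. Then*

$$\mathbb E\|\tau_Z-\tau_{Z'}\|\le12K\rho+12N^3\eta^{1/3}.$$

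**Lemma 11.** *Let $\Gamma_0,\Gamma_1$ be $\rho$-mixing. Suppose one fixed user outputs $\theta$ with probability at least $1-\eta$ on every cell of $\Gamma_\theta$, for $\theta=0,1$. Then*

$$\mathbb E\|\tau_Z-\tau_{Z'}\|\ge1-4K^2\rho-2N^2\eta.$$

*Converse of Theorem 4(ii).* Let $(p,q)$ be sealed and ambiguous. After exchanging the users if necessary, there are $q^\circ,q^*$ and $i,j,k\in\{0,1\}$ with

$$q,q^\circ\in\Phi_i(p),\qquad q^\circ,q^*\in\Phi_j(p),\qquad p\in\Psi_k(q^*).\tag{1}$$

We may assume that these distributions are rational, and that rational couplings witness (1) and the ambiguity at $(\alpha',\beta')$.

Apply Lemma 7. Let $m$ be the largest multiple of a common denominator such that $m\le\gamma n$ and $N:=(|\mathcal X||\mathcal Y|)^m\le\eta^{-1/10}$. Then $m=\Theta(n)$, and both $N^3\eta^{1/3}$ and $N^2\eta$ tend to zero.

By full support, each witness satisfies its strict inequalities on a neighbourhood. Lemma 9 gives a single $\rho=2^{-\lambda m}$ for which the following four sets are $\rho$-mixing:

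- in $\mathcal T(p)\times\mathcal T(q^*)$, the sets $\Gamma_A=\{d^A_j<\beta'\}$ and $\Gamma_B=\{d^B_k<\beta'\}$;
- in $\mathcal T(p)\times\mathcal T(q)$, the sets $\Gamma_\theta$ of inputs that force the user in the ambiguity to $\theta$ at $(\alpha',\beta')$.

Draw $X$ uniformly from $\mathcal T(p)$. Draw $Y$ and $Y^*$ uniformly from the conditional type classes given $X$ that witness $q\in\Phi_i(p)$ and $q^*\in\Phi_j(p)$. Both $(X,Y)$ and $(X,Y^*)$ have uniform marginals.

To compare their transcripts, we must pass from ball $i$ to ball $j$. If $i=j$, Lemma 7(a) gives $\|\tau_{X,Y}-\tau_{X,Y^*}\|\le\eta$. If $i\ne j$, the two witnesses for $q^\circ$ may be different couplings, and a further step is needed. We give an argument that covers both cases.

Suppose, for a contradiction, that $K^{20}\rho\le1$ along a subsequence. Shrinking $\lambda$ beforehand, we may assume that the subsets $\{d_i^A<\beta'\}$ and $\{d_j^A<\beta'\}$ of $\mathcal T(p)\times\mathcal T(q^\circ)$ are $\rho$-mixing too. For each $x\in\mathcal T(p)$ and $\theta\in\{i,j\}$, fix a $y$ with $d^A_\theta(x,y)<\beta'$ and put $\tau_x^\theta=\tau_{x,y}$.

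For a complete transcript $t$, define $e(t)$ as the sum of the following terms:

- $|\tau_{x,y}(t)-\tau^\theta_x(t)|$, over $\theta\in\{i,j\}$, $x\in\mathcal T(p)$ and $y$ with $d_\theta^A(x,y)<\beta'$;
- the probability of transcript $t$ together with output $1-\theta$ by the user in the ambiguity, over $\theta\in\{0,1\}$ and inputs in $\Gamma_\theta$.

By Lemma 7, $\sum_te(t)\le6N^2\eta$. Let $\nu=\mathbb E\,\tau^j_X$. Lemma 10 applied to $(X,Y^*)$, together with Lemma 7(a), gives

$$\mathbb E\|\tau_X^j-\nu\|\le12K\rho+12N^3\eta^{1/3}+2\eta=o(1).$$

By Markov's inequality, there is a transcript $t$ with $\nu(t)>0$ such that

$$e(t)\le\eta^{1/2}\nu(t),\qquad\tau^j_x(t)\ge\nu(t)/2\ \text{ for at least half of the }x\in\mathcal T(p).\tag{2}$$

We may also assume that $\lambda$ is small enough that $\rho\ge\eta$. Then $K^{10}\eta^{1/2}\le1$, and $e(t)=o(\nu(t)/K^4)$.

We use the following observation, proved with Lemma 11 in Appendix B.

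> **(R)** Let $f,g\ge0$. If $f(x)g(y)\ge a$ with probability at least $2\varrho>0$ under a distribution with uniform marginals, then $fg\ge a$ on a rectangle whose sides have density at least $\varrho$.

The function $(x,y)\mapsto\tau_{x,y}(t)$ is a sum of at most $K^2$ nonnegative products $f(x)g(y)$, one for each value of $(W_A,W_B)$; see (4). By (2), it is at least $\nu(t)/3$ on half of the joint type class witnessing $q^\circ\in\Phi_j(p)$. Some product is therefore at least $\nu(t)/(3K^2)$ on a fraction $1/(2K^2)$ of that class. By (R), we have $\tau_{x,y}(t)\ge\nu(t)/(3K^2)$ on a rectangle $A\times B\subseteq\mathcal T(p)\times\mathcal T(q^\circ)$ with sides of density at least $1/(4K^2)$.

By mixing, the rows $x$ having no $y\in B$ with $d_i^A(x,y)<\beta'$ have density less than $\rho$. For large $n$, it follows that

$$\tau^i_x(t)\ge\frac{\nu(t)}{4K^2}\quad\text{on a set of }x\text{ of density at least }\frac1{5K^2}.$$

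Hence $\tau_{X,Y}(t)\ge\nu(t)/(5K^2)$ with probability at least $1/(5K^2)$.

Now split $\tau_{x,y}(t)$ into at most $2K^2$ products, according to $(W_A,W_B)$ and the output of the user in the ambiguity. One product, belonging to some output $\theta$, is at least $\nu(t)/(10K^4)$ with probability at least $1/(10K^4)$. By (R), it is this large on a rectangle in $\mathcal T(p)\times\mathcal T(q)$ with sides of density at least $1/(20K^4)\ge\rho$. That rectangle meets $\Gamma_{1-\theta}$. So $e(t)\ge\nu(t)/(10K^4)$, a contradiction.

Thus $K^{20}\rho>1$ for all large $n$, and the correlation has at least $\lambda m/20=\Omega(n)$ bits. (When $i=j$, Lemmas 10 and 11 directly give the better bound $16K^2\rho\ge1-o(1)$.) ∎

### C. Proofs of Theorems 4 and 5 (Achievability)

*Overview.* In each protocol below, Alice learns a deterministic *record* $O_A(x,y)$. Her view determines the record, and the law of her view depends on $y$ only through it. Bob likewise has a record $O_B$. It suffices to keep each record constant on the inputs that its owner considers likely.

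**Lemma 12.** *Suppose both users output $\theta$ whenever $d_\theta(x,y)<\alpha$. Suppose also that $O_A(x,\cdot)$ is constant on each set $\{y:d_\theta^A(x,y)<\beta\}$, and symmetrically for $O_B$. Then $(\alpha,\beta)$ is achieved.*

*Proof.* The error probability is at most $L2^{-n\alpha}$. Given $x$, $\theta$ and any value of Alice's randomness, $O_A$ takes one value with probability at least $1-\zeta$, where $\zeta=L2^{-n\beta}$. Her posterior on $Y^n$ is her prior conditioned on the value of $O_A$. For the likely value, it is within $\zeta$ of the prior. So $\mu=2\zeta$ suffices, and the same holds for Bob. ∎

*Achievability of Theorem 5.* Start with $\mathcal X^n\times\mathcal Y^n$. While the row graph of the current rectangle is disconnected, Alice announces her component and the rectangle shrinks accordingly. Bob does the same for the column graph. They repeat until the rectangle is locked. Each user outputs $\theta$ if their row or column contains a cell with $d_\theta<\alpha$, and outputs $0$ if there is no such $\theta$. This is well defined because the rectangle is not undecided.

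The record is the transcript. If $d^B_\theta(x,y)<\beta$ and $d^B_\theta(x',y)<\beta$, then $x,x'$ are adjacent in every rectangle containing both inputs. So the two transcripts agree. The same holds with the users exchanged, and Lemma 12 applies. ∎

For Theorem 4, assume that no $Q$ forces a user to both decisions. We use the decision rules of [1]. For Alice's type $p$, let $H(p)=\{\theta:D(p\|P^\theta_X)<\alpha\}$. Put

$$\Lambda_A(x,y)=\begin{cases}\theta&\text{if }H(p)=\{\theta\},\text{ or if the joint type forces Alice to }\theta,\\0&\text{if there is no such }\theta.\end{cases}\tag{3}$$

This rule equals $\theta$ when $d_\theta(x,y)<\alpha$. It is also constant on each set $\{y:d^A_\theta(x,y)<\beta\}$: it equals $\theta$ there if $H(p)=\{0,1\}$, and otherwise it does not depend on $y$. Define $\Lambda_B$ symmetrically.

We say that *Alice discloses* when she sends $x$, Bob replies with $\Lambda_A(x,y)$, and the users output $\Lambda_A$ and $\Lambda_B$. Disclosure by Bob is symmetric.

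*Achievability of Theorem 4(i).* The users maintain public sets $S,T$ containing their types. Initially these consist of all types of length $n$. Until $(S,T)$ is locked, they perform the first applicable step below.

1. If the balls $\Psi_\theta(q)$, $q\in T$, do not cover $S$, Alice says whether her type is uncovered. If it is, she discloses and the protocol ends. Otherwise the uncovered types are deleted from $S$.
2. If the graph on $S$ is disconnected, Alice announces her component, which replaces $S$.
3. Otherwise Bob performs the corresponding step on $T$.

Every step ends the protocol or shrinks a set. If a locked pair is reached, Alice, holding type $p$, outputs $\theta$ if $E_\theta(p,q)<\alpha$ for some $q\in T$, and outputs $0$ if there is no such $\theta$. Bob acts symmetrically. These outputs are well defined because the pair is not undecided. At every ending, both outputs equal $\theta$ when $d_\theta(x,y)<\alpha$.

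Let $d^B_\theta(x,y)<\beta$ and $d^B_\theta(x',y)<\beta$, and suppose the two transcripts agree so far. The types of $x$ and $x'$ lie in one ball $\Psi_\theta(q)$, where $q\in T$ is Bob's type. So Alice discloses on neither input, and she announces the same component on both. Bob's messages agree as well. If he discloses, the replies $\Lambda_B(x,y)$ and $\Lambda_B(x',y)$ are equal. The full transcripts therefore agree. The symmetric argument and Lemma 12 finish the proof. ∎

*Achievability of Theorem 4(ii).* Assign a *mode* to each point $(p,q)$. It is "sealed" if the point is sealed. Otherwise it is "Alice discloses" if $p\notin\Psi_0(q)\cup\Psi_1(q)$, and "Bob discloses" if not.

We claim that on $\{p\}\times\Phi_\theta(p)$ the mode is constant and is not "Bob discloses". Let $C$ be $\Phi_\theta(p)$, together with $\Phi_{1-\theta}(p)$ if the two meet. If $\{p\}\times C$ contains a guarded point, all points in question are sealed. If it does not, every $q\in\Phi_\theta(p)$ has $p\notin\Psi_0(q)\cup\Psi_1(q)$. Then neither alternative in the definition of a sealed point holds, and Alice discloses. Likewise, on $\Psi_\theta(q)\times\{q\}$ the mode is constantly "sealed" or constantly "Bob discloses".

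At a sealed point, define Alice's decision as in (3), with "some coupling of $(p,q)$" in place of "the joint type". It is well defined because the point is not ambiguous. As before, it equals $\theta$ if $E_\theta(p,q)<\alpha$, and it is constant on each sealed set $\{p\}\times\Phi_\theta(p)$. Define Bob's decision symmetrically.

Fix $\alpha'<\alpha$ and $\beta'<\beta$. The users round their types to $\hat p,\hat q$ in fixed finite grids. The grids are so fine that rounding changes each of $E_\theta,E^A_\theta,E^B_\theta$ by less than $\min(\alpha-\alpha',\beta-\beta')$. The users securely compute the mode of $(\hat p,\hat q)$ and, if it is sealed, their own decisions. This is a fixed finite function, so it takes a bounded number of OTs. In the other modes, the named user then discloses.

A user's record is the secure output together with any later messages. If $d^A_\theta(x,y)<\beta'$, then $\hat q\in\Phi_\theta(\hat p)$. Over all such $y$, the mode is constant and Bob does not disclose. Alice's decision, whether computed securely or sent by Bob, is constant too. The same holds for Bob. Finally, $d_\theta(x,y)<\alpha'$ implies $E_\theta(\hat p,\hat q)<\alpha$, so both users output $\theta$ in every mode. By Lemma 12, $(\alpha',\beta')$ is achieved. ∎

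*Proof of Theorem 4(iii).* This is a routine circuit construction. Let $F_\theta$ be the closure of the set of distributions that force Alice to $\theta$ at $(\alpha',\beta')$. Its elements force her to $\theta$ at $(\alpha,\beta)$. So $F_0$ and $F_1$ are disjoint compact sets, and a bounded number of leading bits of the joint counts suffices to separate them.

Form $H(p)$ using $\alpha'$. If $H(p)=\{0,1\}$, Alice receives the value of a lookup table on these bits that equals $\theta$ on $F_\theta$. Otherwise she receives the value in (3), which depends only on $p$. She supplies $H(p)$ as an input, and Bob is treated symmetrically. Lemma 12 applies at $(\alpha',\beta')$.

Each joint count needs $n$ AND gates to form its indicator bits. Adding them takes at most $\sum_{j\ge1}\lfloor n/2^j\rfloor<n$ full or half adders, each with one AND gate. The rest of the circuit has bounded size. Two OTs per AND gate give the stated bound. This also proves the achievability in Theorem 3. ∎

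## References

[1] V. Narayanan, M. Mishra and V. M. Prabhakaran, "Private two-terminal hypothesis testing," arXiv:2005.05961, 2020.

[2] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[3] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[4] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[5] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[6] S. Watanabe, "Neyman-Pearson test for zero-rate multiterminal hypothesis testing," arXiv:1611.08175.

[7] A. Andoni, T. Malkin and N. S. Nosatzki, "Two party distribution testing: Communication and security," *ICALP*, 2019.

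[8] G. R. Kurri, V. Narayanan, V. M. Prabhakaran and K. R. Sahasranand, "Secure distributed hypothesis testing," arXiv:2605.29760, 2026.

[9] E. Kushilevitz, "Privacy and communication complexity," *FOCS*, 1989.

[10] D. Beaver, "Perfect privacy for two-party protocols," *DIMACS Workshop on Distributed Computing and Cryptography*, 1989.

[11] H. K. Maji, M. Prabhakaran and M. Rosulek, "Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation," *TCC*, 2009.

[12] R. Künzler, J. Müller-Quade and D. Raub, "Secure computability of functions in the IT setting with dishonest majority and applications to long-term security," *TCC*, 2009.

[13] A. Beimel and T. Malkin, "A quantitative approach to reductions in secure computation," *TCC*, 2004.

[14] S. Winkler and J. Wullschleger, "On the efficiency of classical and quantum secure function evaluation," arXiv:1205.5136.

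[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge, 2011.

[16] O. Goldreich, *Foundations of Cryptography*, vol. 2, Cambridge, 2004.

[17] D. Beaver, "Precomputing oblivious transfer," *CRYPTO*, 1995.

[18] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

## Appendix A. Lemmas on Types

*Proof of Lemma 7.* Let $3\epsilon=\min(\alpha-\alpha',\beta-\beta')$. The users extend $(x,y)$ periodically to $(\tilde x,\tilde y)$ of length $n$. Alice announces a uniformly random permutation $\sigma$ of the coordinates, and they run $\pi_n$ on $(\sigma\tilde x,\sigma\tilde y)$. Extension preserves the support of the joint type and moves the type by at most $m/n$. By uniform continuity, we can choose $\gamma<1$ so that it changes every finite divergence under consideration by less than $\epsilon$.

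For inputs $\mathbf x,\mathbf y$ of length $n$, let $V(\mathbf x,\mathbf y)$ be the law of Alice's view in $\pi_n$. Let $V_\theta(\mathbf x)$ be its average under $P^\theta(\mathbf y|\mathbf x)$. Given $\mathbf x$, consider the distance between the joint law of $(Y^n,V_A)$ and the product of its marginals. Computing it in two ways gives

$$\sum_{\mathbf y}P^\theta(\mathbf y|\mathbf x)\,\|V(\mathbf x,\mathbf y)-V_\theta(\mathbf x)\|=\mathbb E\,\|\mathsf p(Y^n|V_A,\theta)-\mathsf p(Y^n|\mathbf x,\theta)\|\le2\mu_n .$$

Given $\sigma\tilde x$, the sequence $\sigma\mathbf y$ is uniform on a conditional type class. Whenever $d_\theta^A(\tilde x,\mathbf y)\le\beta-2\epsilon$, we therefore have

$$\mathbb E_\sigma\|V(\sigma\tilde x,\sigma\mathbf y)-V_\theta(\sigma\tilde x)\|\le2\mu_nL2^{n(\beta-2\epsilon)}\le2^{-2\epsilon n+o(n)}.$$

Part (a) follows by the triangle inequality.

Similarly, the permuted protocol outputs $1-\theta$ on $(\tilde x,\mathbf y)$ with probability at most $\delta_nL2^{nd_\theta(\tilde x,\mathbf y)}$. This proves (b) when $d_\theta(x,y)<\alpha'$.

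In the remaining case for Alice, her type $p$ has $D(p\|P^\theta_X)<\alpha'$, and $d^A_\theta(x,y)<\beta'$. Take $\mathbf y$ in the most probable conditional type class given $\tilde x$. Then $d_\theta^A(\tilde x,\mathbf y)\le(\log L)/n$, so $d_\theta(\tilde x,\mathbf y)\le\alpha-2\epsilon+o(1)$. Alice errs on $(\tilde x,\mathbf y)$ with probability at most $2^{-2\epsilon n+o(n)}$. Her view on $(\tilde x,\tilde y)$ is within $2^{-2\epsilon n+o(n)}$ of her view on that input, which proves (b). The argument for Bob is symmetric. ∎

*Proof of Lemma 9.* McDiarmid's inequality [18] bounds each tail of a 1-Lipschitz function of $m$ independent symbols, at deviation $h$ from its mean, by $e^{-2h^2/m}$. Apply both tail bounds to the Hamming distance from a set $A$. For sets $A,A'$ at distance at least $\epsilon m$, this gives

$$p^m(A)\,p^m(A')\le e^{-\epsilon^2m}.$$

Choose $\epsilon$ so that $\mathcal U$ contains all distributions within $2\epsilon$ of $Q$. Let $A\subseteq\mathcal T(p)$ and $B\subseteq\mathcal T(q)$ have density at least $e^{-\epsilon^2m/2}$. Since $p^m(\mathcal T(p))\ge(m+1)^{-|\mathcal X|}$, the elements of $\mathcal T(p)$ farther than $\epsilon m$ from $A$ have density at most $(m+1)^{2|\mathcal X|}e^{-\epsilon^2m/2}$. This is below $1/2$ for large $m$, and the same holds for $B$.

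A uniform pair of joint type $Q$ has uniform marginals. Some such pair thus has its first sequence within $\epsilon m$ of $A$ and its second within $\epsilon m$ of $B$. The nearby pair in $A\times B$ has its type in $\mathcal U$. ∎

## Appendix B. Converse: Deferred Proofs

Partial transcripts are the nodes of a finite tree. For values $u,v$ of $W_A,W_B$, the probability of reaching a node $t$ factors as

$$\Pr(u,v,t\mid x,y)=\omega(u,v)\,a_t(x,u)\,b_t(y,v).\tag{4}$$

Here $\omega$ is the law of $(W_A,W_B)$, and $a_t$ and $b_t$ are the products of Alice's and Bob's message probabilities. Both equal 1 at the root, and a message changes only its sender's factor. The factorization persists if we also specify a user's output. We write $\tau_z(t)$ for the probability of reaching $t$.

*Proof of Lemma 8.* Here $\tau_{x,y}(t)=a_t(x)b_t(y)$. Let $\kappa=\sqrt\eta$, which we may assume is at most $1/2$. Stop at the first node where $\min a_t<(1-\kappa)\max a_t$ or $\min b_t<(1-\kappa)\max b_t$. Only one of these holds at that node, say the first. Then $\min b_t\ge\frac12\max b_t$. By connectivity, some edge $xx'$, with witness $y$, has $|a_t(x)-a_t(x')|\ge\kappa\max a_t/N$. So for every $z$,

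$$\tau_z(t)\le(2N/\kappa)\,|\tau_{x,y}(t)-\tau_{x',y}(t)|.$$

The two graphs have at most $2N^3$ edge–witness pairs. For each, the absolute differences sum to at most $2\eta$ over the stopping nodes. The probability of stopping is thus at most $8N^4\eta/\kappa$. Every leaf reached without stopping has $\tau_{z'}(t)\ge(1-2\kappa)\tau_z(t)$. Hence $\|\tau_z-\tau_{z'}\|\le2\kappa+8N^4\eta/\kappa\le10N^4\sqrt\eta$. ∎

*Proof of Lemma 10.* We may assume that $\rho\le1/3$ and $\kappa:=\eta^{1/3}<1$. Put $F_t(x,v)=\sum_u\omega(u,v)a_t(x,u)$, so that $\Pr(v,t|x,y)=F_t(x,v)b_t(y,v)$.

*Step 1: live columns.* Call $(y,v)$ *dead* at $t$ if $b_s(y,v)\le\kappa\max_{y_1}b_s(y_1,v)$ at some node $s$ on the path to $t$, including $t$ itself. Let $J_t(v)$ be the set of $y$ for which $(y,v)$ is not dead. These sets shrink along every path. Summing over $v$ and over the nodes $s$ at which $(y,v)$ first dies, we get

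$$\Pr\big((y,W_B)\text{ ever dies}\mid x,y\big)\le\kappa\sum_{y_1}\sum_{v,s}F_s(x,v)b_s(y_1,v)\le\kappa N.\tag{5}$$

*Step 2: a giant component.* Call $v$ *large* at $t$ if $J_t(v)$ has density at least $2\rho$. For such $v$, join two rows if both have a cell of $\Gamma_B$ in a common column from $J_t(v)$.

This graph has a component $G_t(v)$ of density greater than $1-\rho$. Otherwise, since $\rho\le1/3$, its components could be grouped into two sets, each of density at least $\rho$. Each column of $J_t(v)$ has $\Gamma_B$-cells in at most one of the two sets. So half of these columns miss the same set, contradicting mixing. The components $G_t(v)$ shrink along a path for as long as $v$ stays large.

*Step 3: flags.* At $t$, *flag* the rows outside $G_t(v)$ for each large $v$, and the columns in $J_t(v)$ for each $v$ that is not large. Add the flags obtained by exchanging the users. By monotonicity, along a whole path each value of $W_A$ or $W_B$ flags sets of rows and columns whose densities sum to less than $3\rho$. Hence, for any fixed path,

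$$\Pr(\text{the row or column of }Z\text{ is ever flagged})\le6K\rho.\tag{6}$$

*Step 4: comparison up to the first flag.* Fix $z=(x,y)$ and $z'=(x',y')$. Stop at the first node that flags one of $x,x',y,y'$, or at the leaf if there is none. We claim that the laws of the stopping node on $(x,y)$ and $(x',y)$ are within $3N^3\kappa$.

For each $v$, consider the nodes up to and including the stopping node at which

$$|F_t(x,v)-F_t(x',v)|>\kappa\big(F_t(x,v)+F_t(x',v)\big).\tag{7}$$

Let $\mathcal D_v$ consist of the first such node on each path. Inequality (7) fails at the root, and $F_t$ changes only when Alice speaks. So each $t\in\mathcal D_v$ has a parent $s$ with $b_t=b_s$, and $s$ flags none of $x,x',y,y'$. We bound the total of

$$M(v,t)=\Pr(v,t|x,y)+\Pr(v,t|x',y)$$

over all $v$ and $t\in\mathcal D_v$.

If $v$ is not large at $s$, then $(y,v)$ is dead, because $y$ is not flagged. By (5), these terms total at most $2\kappa N$.

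If $v$ is large at $s$, then $x,x'\in G_s(v)$. Join them by a simple path with edges $x_lx_{l+1}$, witnessed by columns $y_l\in J_s(v)$. Since $b_t(y_l,v)\ge\kappa b_t(y,v)$, inequality (7) gives

$$M(v,t)\le\kappa^{-2}\sum_l\big|\Pr(v,t|x_l,y_l)-\Pr(v,t|x_{l+1},y_l)\big|.$$

There are at most $N^3$ pairs of $\Gamma_B$-cells sharing a column. For each pair, these absolute differences sum to at most $2\eta$ over $v$ and $t\in\mathcal D_v$, because they concern disjoint events in Bob's view. So these terms total at most $2N^3\eta/\kappa^2=2N^3\kappa$.

It remains to count the pairs $(v,t)$ in which $t$ is a stopping node whose path avoids $\mathcal D_v$. There (7) fails, so they contribute at most $2\kappa$ to the $\ell_1$ distance. That distance is therefore at most $2\kappa N+2N^3\kappa+2\kappa\le6N^3\kappa$, which proves the claim.

The symmetric argument compares $(x',y)$ with $(x',y')$ under the same stopping rule. So the laws of the stopping node on $z$ and $z'$ are within $\xi=6N^3\kappa$.

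*Step 5: averaging.* A stopping node that flags neither input is a leaf. Therefore

$$\begin{aligned}\|\tau_z-\tau_{z'}\|&\le\xi+\Pr(z'\text{ flagged at the stop}\mid z)+\Pr(z\text{ flagged at the stop}\mid z)\\&\le2\xi+\Pr(z'\text{ ever flagged}\mid z)+\Pr(z\text{ ever flagged}\mid z').\end{aligned}$$

Average over $Z,Z'$. In each of the last two probabilities, the flagged input is independent of the execution. By (6), each averages to at most $6K\rho$. ∎

*Proof of (R) and Lemma 11.* For $f,g\ge0$, let $f^*$ be the largest number for which $\{f\ge f^*\}$ has density at least $\varrho$, and define $g^*$ likewise. The sets $\{f>f^*\}$ and $\{g>g^*\}$ have density less than $\varrho$. Under a distribution with uniform marginals, $fg>f^*g^*$ therefore has probability less than $2\varrho$. Under the hypothesis of (R), this gives $f^*g^*\ge a$. The rectangle $\{f\ge f^*\}\times\{g\ge g^*\}$ then proves (R).

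For Lemma 11, take $\varrho=\rho$. For each leaf $t$, each $(u,v)$ and each output $\theta$, write $\Pr(u,v,t,\theta|x,y)=f(x)g(y)$. The rectangle $\{f\ge f^*\}\times\{g\ge g^*\}$ meets $\Gamma_{1-\theta}$, so

$$\sum_{u,v,t,\theta}f^*g^*\le\sum_\theta\sum_{z\in\Gamma_{1-\theta}}\Pr(\text{output }\theta\mid z)\le2N^2\eta.$$

Let $B_t$ be the set of inputs at which $fg>f^*g^*$ for some $(u,v,\theta)$. Then $\Pr(Z\in B_t)\le4K^2\rho$ for each $t$, while $\tau_z\{t:z\notin B_t\}\le2N^2\eta$ for each $z$. Consequently

$$\|\tau_z-\tau_{z'}\|\ge1-2N^2\eta-\tau_{z'}\{t:z\in B_t\}.$$

Averaging over the independent inputs $Z,Z'$ completes the proof. ∎
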